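# Undecidability of relaxed co-emission and expected edit distance for hidden Markov models

Claude

*Autonomous unpublished manuscript*

### Abstract

The probability that two hidden Markov models generate the same sequence can be computed in polynomial time. Lyngsø, Pedersen and Nielsen suggested relaxing this measure by replacing equality with the subsequence relation, or by admitting mismatches. We show that the two relaxations cannot be combined if each pair of sequences is to be counted once. For every fixed $k\ge1$, consider the probability that the first sequence is a subsequence of the second up to $k$ mismatches. For general models with rational parameters, comparing this probability with a rational number is undecidable, even when the alphabet is binary and the second model is fixed. For two profile hidden Markov models, computing it exactly is #P-hard. We also prove that comparing the expected edit distance of two general models with a rational number is undecidable, over three symbols and again with one model fixed. For general models both measures can take transcendental values.

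### Introduction

A hidden Markov model represents a family of sequences by a probability distribution, so two families can be compared by drawing one sequence from each model. Lyngsø, Pedersen and Nielsen (Lyngsø, Pedersen, & Nielsen 1999) based several measures on the *co-emission probability*, the probability that the two sequences are equal. They computed it in quadratic time for profile hidden Markov models. Since related biological sequences are seldom equal, they closed by proposing looser versions. In one, the first sequence need only be a subsequence of the second. In another, columns with different symbols are allowed. They expected their method to carry over.

Later lower bounds have mainly concerned norms of the difference of the two distributions. The $L_1$ and $L_\infty$ distances are NP-hard to compute (Lyngsø & Pedersen 2002), as is the $L_p$ distance for odd $p$ (Cortes, Mohri, & Rastogi 2007). Kiefer (Kiefer 2018) proved it undecidable whether the $L_1$ distance exceeds a threshold. These measures are non-linear in the distributions. The relaxed co-emission probabilities are bilinear, like the original, and are not covered by those results.

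The expected edit distance is bilinear as well. Mohri (Mohri 2003) studied it for weighted automata and gave an exact algorithm for acyclic ones. Calvo-Zaragoza et al. (Calvo-Zaragoza, de la Higuera, & Oncina 2016) gave an exact algorithm for a general model against a single sequence. We are not aware of an earlier exact algorithm or undecidability result for two general models.

In this paper we locate the point at which exact computation becomes impossible. The subsequence relaxation is solvable in polynomial time (Proposition 1). With a single mismatch it becomes undecidable over two symbols (Theorem 1), and #P-hard for profile models (Theorem 2). Neither the number of mismatches nor the alphabet size can be lowered. The expected edit distance is undecidable over three symbols, for unit gap cost and any positive rational substitution cost (Theorem 3).

Three ideas are borrowed. Our Lemma 1 is a variant of the shift problem for finite automata (Endrullis, Shallit, & Smith 2017). That a union of two easy events can be hard, because their intersection checks a computation, underlies #P-hardness results for context-free languages (Amarilli *et al.* 2025, and work cited there). Testing bits by aligning short gadgets is familiar from quadratic lower bounds for edit distance (Backurs & Indyk 2015; Bringmann & Künnemann 2015).

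The additional difficulty here is that two independent models cannot coordinate the lengths of their outputs. Every combination of lengths contributes to the measure, and all these contributions must be known exactly. We design sequences for which this is possible.

We begin by defining the measures. We then show that any measure which detects shifts between two sequences in a certain way is undecidable. We apply this to co-emission with mismatches, adapt the construction to profile models, and finally treat edit distance.

### Hidden Markov models and relaxed measures

A hidden Markov model $M$ is a finite Markov chain with a start-state and an end-state, in which each non-silent state emits a symbol according to its own distribution. All parameters are rational, and the end-state is reached with probability one. We write $P_M(u)$ for the probability of generating $u$. The bracket $[E]$ is 1 if the statement $E$ holds and 0 otherwise.

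We write $u\sqsubseteq_k v$ if $v$ has a subsequence of length $|u|$ that differs from $u$ in at most $k$ positions. We abbreviate $\sqsubseteq_0$ to $\sqsubseteq$. The edit distance $d_\sigma(u,v)$ is the least cost of an alignment in which a match costs 0, a mismatch costs $\sigma$, and a symbol facing a gap costs 1. The Levenshtein distance is $d_1$.

**Definition 1** *For two models $M_1$ and $M_2$, let*

$$A_k(M_1,M_2)=\sum_{u,v}P_{M_1}(u)P_{M_2}(v)\,[u\sqsubseteq_k v],$$

$$E_\sigma(M_1,M_2)=\sum_{u,v}P_{M_1}(u)P_{M_2}(v)\,d_\sigma(u,v).$$

Without mismatches, the expectation of Lyngsø et al. is correct.

**Proposition 1** *The number $A_0(M_1,M_2)$ is rational and computable in polynomial time.*

*Proof.* Run $M_1$ until it emits a symbol, run $M_2$ until it emits the same symbol, and repeat. Accept when $M_1$ ends, and reject if $M_2$ ends while a symbol is pending. This is the greedy subsequence test, so it accepts with probability $A_0(M_1,M_2)$. It is a Markov chain whose state consists of the two current states and the pending symbol, if any. The acceptance probability is therefore given by a linear system of polynomial size. $\square$

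Over a single symbol $A_k=A_0$. A hardness result thus needs at least two symbols and at least one mismatch.

### Shifts between two sequences

Let $\Gamma=\{0,1\}^2$. We identify a word $w\in\Gamma^n$ with a pair $(x,y)$ of binary sequences of length $n$.

**Definition 2** *The set of shifts of $w=(x,y)\in\Gamma^n$ is*

$$D(w)=\{d : 1\le d<n,\ \ x_{t+d}=y_t \text{ for all } 1\le t\le n-d\}.$$

By a *machine* we mean a deterministic Turing machine that is started on a blank tape of $N$ cells, for any $N$, recognises the ends of this tape and never leaves it. It stops when it accepts, and it never accepts in fewer than two steps. It is undecidable whether a machine accepts for some $N$, since it can simulate an ordinary Turing machine for as long as space permits.

**Lemma 1** *From a machine one can construct a regular language $K\subseteq\Gamma^+$ such that $|D(w)|\le1$ for all $w\in K$, and the words $w\in K$ with $D(w)\neq\emptyset$ are in bijection with the accepting runs. A run of $t$ steps on $N$ cells corresponds to a word of length $\gamma(t(N+1)+1)$, where $\gamma$ depends only on the machine.*

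*Proof.* Write configurations with one symbol per cell. Take new symbols $\#$ and $@$, and consider the pairs

$$\#\,C_1\,@\,C_2\,\#\,C_3\,\#\cdots\#\,C_t\,\#\qquad\text{and}\qquad @\,C_1'\,\#\,C_2'\,\#\,C_3'\,\#\cdots\#\,C_t'\,\#.$$

Here $t\ge2$, $C_1$ is initial, $C'_t$ is accepting, and each $C_i'$ is the successor of $C_i$. A step preserves length and makes only a local change. Hence a finite automaton reading the two sequences in parallel recognises these pairs.

Number the symbols $1,\dots,g$, and encode symbol $i$ by $11\,0^i\,1\,0^{g+1-i}$, of length $\gamma=g+4$. Let $K$ be the set of encoded pairs $(x,y)$.

Suppose a non-empty suffix of $x$ is a prefix of $y$. Its length is not 1, because $x$ ends in 0 and $y$ begins with 1. So it begins with 11, which occurs only at the start of a codeword. It therefore consists of whole codewords, and it starts at the unique $@$ in $x$. This suffix is a prefix of $y$ exactly when $C_{i+1}=C_i'$ for all $i<t$, that is, when the pair describes an accepting run. $\square$

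Call a sequence of rational numbers *admissible* if it grows at most polynomially and its generating function is a rational function.

Fix two models, and fix a sequence $\eta(c)$ for each $c\in\Gamma$. For $w\in\Gamma^n$, let $M_w$ generate a prefix from the first model, then $\eta(w_1)\cdots\eta(w_n)$, and then an independent suffix from the second model. The next proposition applies to any such family.

**Proposition 2** *Let $T$ be a fixed model, and let $\Phi(M)$ be $A_k(M,T)$ or $E_\sigma(M,T)$. Suppose that there are an admissible sequence $f$, a rational $\kappa\ne0$ and $\theta\in\{1,1/64\}$ such that*

$$\Phi(M_w)=f(n)+\kappa\,4^{-n}\sum_{d\in D(w)}\theta^d\qquad\text{for all } n\ge1,\ w\in\Gamma^n.\tag{1}$$

*Then, for each of the relations $<,\le,=,\ge,>$, it is undecidable whether it holds between $\Phi(M)$ and $\tau$, given a model $M$ and a rational $\tau$. Moreover, $\Phi(M)$ is transcendental for some $M$.*

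*Proof.* Let $L\subseteq\Gamma^+$ be a non-empty language accepted by a deterministic finite automaton with transition function $\delta$. Let $Z_q$ be the sum of $8^{-|w|}$ over the words accepted from state $q$. These numbers satisfy

$$Z_q=[q\text{ is accepting}]+\tfrac18\sum_{c\in\Gamma}Z_{\delta(q,c)}.$$

As $|\Gamma|=4$, the solution is unique, rational and computable. Write $Z_L$ for its value at the initial state.

In a state $q$ with $Z_q>0$, choose the letter $c$ with probability $Z_{\delta(q,c)}/(8Z_q)$, and stop with the remaining probability. This produces each $w\in L$ with probability $8^{-|w|}/Z_L$. Emitting $\eta(c)$ for each letter $c$, and attaching the prefix and suffix models, gives a hidden Markov model $M_L$. By (1) and linearity,

$$Z_L\,\Phi(M_L)=F_L+\kappa\,\Omega(L),\tag{2}$$

where

$$F_L=\sum_{n\ge1}|L\cap\Gamma^n|\,8^{-n}f(n),\qquad \Omega(L)=\sum_{w\in L}32^{-|w|}\sum_{d\in D(w)}\theta^d .$$

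Sequences with rational generating functions are effectively closed under termwise products. So the terms of $F_L$ have a computable rational generating function. Its radius of convergence is at least 2, and evaluation at 1 shows that $F_L$ is a computable rational number.

A fraction $2^{-(n-d)}$ of the words in $\Gamma^n$ have the shift $d$. Substituting $t=n-d$ gives

$$\Omega(\Gamma^+)=\sum_{d,t\ge1}(\theta/8)^d\,16^{-t}=\frac{\theta}{15(8-\theta)}.$$

Now take $K$ from Lemma 1, and let $\bar K=\Gamma^+\setminus K$. The language $\bar K$ contains all words of length 1. We may also assume that $K\neq\emptyset$, since emptiness is decidable and implies that the machine never accepts. By (2) we can compute rationals $\tau_1$ and $\tau_2$ with

$$\Phi(M_K)=\tau_1+\frac{\kappa\,\Omega(K)}{Z_K},\qquad \Phi(M_{\bar K})=\tau_2-\frac{\kappa\,\Omega(K)}{Z_{\bar K}}.\tag{3}$$

If the machine never accepts, then $\Omega(K)=0$ and both values equal their thresholds. Otherwise one value is above its threshold and the other is below, and the sign of $\kappa$ tells us which. An algorithm for any of the five relations would therefore decide whether the machine accepts for some $N$.

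For the last claim, let $N_1=2$ and $N_{i+1}=2^{2^{N_i}}$. Take a machine that accepts exactly for these tape lengths, which it can do by repeatedly taking logarithms. An accepting run repeats no configuration, so the corresponding words have lengths $n_i$ with $N_i\le n_i\le2^{O(N_i)}$. Hence $\Omega(K)=\sum_i2^{-e_i}$ for integers $e_i$ with $5n_i\le e_i\le11n_i$. Since $e_{i+1}/e_i\to\infty$, this is a Liouville number. By (3), $\Phi(M_K)$ is transcendental. $\square$

### Co-emission with mismatches

All our sequences are built from two kinds of blocks. For bits $x$ and $y$, put $p=4(1+2x+y)\in\{4,8,12,16\}$ and

$$U_{xy}=0^p\,1\,0^{19-p}.$$

We say that $z\in\{0,1,*\}$ *agrees* with a bit if it equals that bit or is $*$. The block $V_z=G_1G_2\cdots G_{10}$ consists of ten groups of four symbols. We set $G_1=1010$ and $G_{10}=1011$. For each of the four pairs $(x,y)$, with its value of $p$, we set

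$$G_{p/2}=\begin{cases}1010&\text{if $z$ agrees with }x,\\1001&\text{otherwise,}\end{cases}\qquad G_{p/2+1}=\begin{cases}1010&\text{if $z$ agrees with }y,\\1001&\text{otherwise.}\end{cases}$$

Thus a $U$-block has 19 zeros and a single 1, and a $V$-block has 19 zeros and 21 ones. *Slot* $j$ of a block is the part between its $j$th and $(j+1)$st zeros. The 1 of $U_{xy}$ is in slot $p$. In a $V$-block, slot $2g-1$ lies inside $G_g$, and slot $2g$ contains the first symbol of $G_{g+1}$. This gives the following properties.

- **(B1)** Slot 1 and all even slots of $V_z$ contain a 1. In particular, every $U$-block is a subsequence of every $V$-block.
- **(B2)** Slot $p-1$ of $V_z$ contains a 1 if and only if $z$ agrees with $x$. Slot $p+1$ contains a 1 if and only if $z$ agrees with $y$.
- **(B3)** In a concatenation of $V$-blocks, every position congruent to 1 modulo 4 holds a 1, and 000 does not occur. If all the blocks are $V_*$, then 00 does not occur.

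For $x,y\in\{0,1\}^n$ we write $U(x,y)=U_{x_1y_1}\cdots U_{x_ny_n}$. For $z\in\{0,1,*\}^r$ we write $V(z)=V_{z_1}\cdots V_{z_r}$. An embedding of $U(x,y)$ in a sequence with exactly $19n$ zeros must match the zeros in order. It then only remains to check the slots into which the ones fall.

For positive integers $i,j,a,b$, define

$$u=1\,0^{19i+2}\,1\;U(x,y)\;1\,0^{19j+2}\,1,\qquad v=0^{19a+3}\,1\,0\;V(z)\;0\,1\,0^{19b+3}.\tag{4}$$

A mismatch at the first symbol of $u$ gives access to the initial zeros of $v$, and a mismatch at the last symbol gives access to the final zeros. One choice will test $x$ and the other will test $y$. Put

$$d=\min(i,a),\quad e=i-d,\quad d'=\min(j,b),\quad e'=j-d',\quad s=r-n-e-e'.$$

Let $u^{(k)}$ be $u$ with every symbol repeated $k$ times.

**Lemma 2** *For every $k\ge1$, we have $u^{(k)}\sqsubseteq_k v^{(k)}$ if and only if at least one of the following holds.*

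- $(\alpha)$ *Either $s>d'$, or $s=d'$ and $z_{e+t}$ agrees with $x_t$ for all $1\le t\le n$.*
- $(\beta)$ *Either $s>d$, or $s=d$ and $z_{e+d+t}$ agrees with $y_t$ for all $1\le t\le n$.*

*Proof.* Number the zeros of $v$ consecutively, so that those of $V(z)$ are $1,\dots,19r$. The first 1 of $v$ directly precedes zero 0, and the last 1 directly follows zero $19r+1$.

We claim that $\alpha$ holds exactly when $u$ without its first symbol is a subsequence of $v$ without its first symbol. Embed the prefix $0^{19i+2}1$ greedily from the left. Its zeros end at number $19(i-a)-1$. By (B1), its 1 is placed so that the next available zero is $19e$. Embed the suffix $1\,0^{19j+2}1$ greedily from the right. It uses the zeros $19(r-j),\dots,19r+1$, and by (B1) the last zero left available is $19(r-j)-1$. If $e>r$ or $j>r$, one of these embeddings fails, and so does $\alpha$.

It remains to embed $U(x,y)$ in the part of $v$ from zero $19e$ to zero $19(r-j)-1$. Note that $r-j-e=n+s-d'$. If $s<d'$, this part has too few zeros. If $s>d'$, it contains the blocks $e+1,\dots,e+n$, and (B1) gives an embedding. If $s=d'$, it has exactly $19n$ zeros, and the 1 of the $t$th $U$-block falls in slot $p-1$ of block $e+t$. The claim now follows from (B2).

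Similarly, $\beta$ holds exactly when $u$ without its last symbol is a subsequence of $v$ without its last symbol. This time the greedy embeddings leave the zeros $19i+2,\dots,19(r-e')+1$, and $r-e'-i=n+s-d$. If $s<d$, there are too few. If $s>d$, we use the blocks $i+2,\dots,i+n+1$. If $s=d$, the 1 of the $t$th $U$-block falls in slot $p+1$ of block $i+t=e+d+t$.

Each of $\alpha$ and $\beta$ therefore implies $u\sqsubseteq_1v$, and hence $u^{(k)}\sqsubseteq_kv^{(k)}$.

For the converse, note that $X^{(k)}\sqsubseteq Y^{(k)}$ implies $X\sqsubseteq Y$. Indeed, the first copies of successive symbols of $X$ have images at least $k$ apart, so these images are copies of different positions of $Y$.

Take an embedding of $u^{(k)}$ in $v^{(k)}$ with at most $k$ mismatches. If the first $k$ symbols are all mismatched, the rest is embedded exactly, and $\alpha$ follows. If the last $k$ are all mismatched, $\beta$ follows. Otherwise a 1 from each end is matched. All zeros of $u^{(k)}$ are then placed between the first and the last 1 of $v^{(k)}$, so

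$$k\,(19(i+n+j)+4)-k\le k\,(19r+2).$$

Thus $r>i+n+j$. This says that $s>d+d'$, and $\alpha$ holds. $\square$

Call a positive integer *geometric* if it takes the value $t$ with probability $2^{-t}$.

**Theorem 1** *For every $k\ge1$ there is a fixed model $T_k$ over $\{0,1\}$ with the following property. Given a model $M$ over $\{0,1\}$ and a rational $\tau$, each of the comparisons $<,\le,=,\ge,>$ between $A_k(M,T_k)$ and $\tau$ is undecidable. For some $M$, the value $A_k(M,T_k)$ is transcendental.*

*Proof.* Let $T_k$ generate $v^{(k)}$, with $a,b,r$ independent and geometric and $z$ uniform in $\{0,1\}^r$. For $w=(x,y)$, let $M_w$ generate $u^{(k)}$, with $i,j$ independent and geometric. These are hidden Markov models, and the family $M_w$ has the form required for Proposition 2.

The pair $(d,e)$ has probability $2\cdot4^{-d}$ if $e=0$, and $4^{-d}2^{-e}$ if $e\ge1$. Hence $\sum_e\Pr(d,e)\,2^{-e}=\frac73\,4^{-d}$. The same holds for $(d',e')$. Since $r=n+s+e+e'$, a triple $(d,d',s)$ of positive integers has probability

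$$\tfrac{49}{9}\,2^{-n}\,4^{-d-d'}\,2^{-s}.$$

Given $i,j,a,b,r$, the probability over $z$ that $\alpha$ or $\beta$ holds is

$$\begin{cases}0&\text{if } s<\min(d,d'),\\ 1&\text{if } s>\min(d,d'),\\ 2^{-n}&\text{if } s=\min(d,d')\text{ and }d\ne d',\\ 2\cdot2^{-n}-q_d&\text{if } s=d=d'.\end{cases}$$

Here $q_d$ is the probability that $z$ contains $x$ and $y$ at two prescribed places, with $y$ starting $d$ positions after $x$. So $q_d=4^{-n}$ for $d\ge n$, and $q_d=2^{-n-d}[d\in D(w)]$ for $d<n$.

The sum of $4^{-d-d'}2^{-\min(d,d')}$ is $3/93$ over the pairs with $d=d'$, and $2/93$ over the other pairs. Lemma 2 therefore gives

$$A_k(M_w,T_k)=\frac{49}{9}\left(\frac{5\cdot2^{-n}+8\cdot4^{-n}-96\cdot256^{-n}}{93}-4^{-n}\sum_{d\in D(w)}64^{-d}\right).$$

This is of the form (1), and Proposition 2 applies. $\square$

### Restriction to profile models

The models above contain cycles. The quadratic algorithm for co-emission was designed for profile hidden Markov models (Krogh *et al.* 1994). Such a model has a match-, an insert- and a silent delete-state at each position. Each of these has transitions to the insert-state of the same position and to the match- and delete-states of the next.

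There are two routes through a position that emit exactly one symbol: the match-state alone, or the delete-state followed by the insert-state. After either route, the next route can be chosen with any probabilities. A profile model can therefore simulate any position-dependent two-state Markov chain of fixed length whose output is determined by the position and the state.

We use two published results. Counting the independent sets of a planar graph is #P-hard (Vadhan 2001). Also, every planar graph has a *visibility representation* on an integer grid of polynomial size, computable in polynomial time (Tamassia & Tollis 1986). In it, the vertices are disjoint vertical segments. Each edge is a horizontal segment that joins the segments of its two endpoints and meets no other vertex segment.

**Theorem 2** *For every fixed $k\ge1$, computing $A_k(M_1,M_2)$ exactly is #P-hard for profile hidden Markov models over $\{0,1\}$.*

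*Proof.* Let a planar graph have $I$ independent sets. Take a visibility representation with $N$ columns, and number the grid points $1,\dots,n$ row by row. We put two kinds of constraints on $c\in\{0,1\}^n$.

The *horizontal* constraints require $c_t=0$ at points on no segment. Along each edge segment they require consecutive points to have equal values, except for the last pair, which must not both be 1. The *vertical* constraints require $c_t=c_{t+N}$ whenever $t$ and $t+N$ lie on the same vertex segment. Exactly $I$ sequences satisfy both kinds.

Let $J$ be the number of vertical constraints, and let $H\ge1$ be the number of sequences satisfying the horizontal ones. The horizontal constraints involve only single or consecutive indices. So $H$ is computable by dynamic programming, and the uniform distribution on these $H$ sequences is a two-state Markov chain whose transition probabilities are computable in polynomial time.

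In (4), take $i=j=a=b=N$ and $r=n+N$, so that $e=e'=0$ and $s=d=d'=N$. Let $M_1$ generate $u^{(k)}$ with $x=y=c$ drawn from this chain. Let $M_2$ generate $v^{(k)}$, where $z_{t+N}$ is an independent uniform bit for each vertical constraint $c_t=c_{t+N}$, and all other entries of $z$ are $*$. Each model needs to remember only the bit of the current block, so both are profile models of polynomial size.

For every $c$, each of $\alpha$ and $\beta$ has probability $2^{-J}$. They hold together with probability $2^{-J}$ if $c$ satisfies the vertical constraints, and with probability 0 otherwise. By Lemma 2,

$$A_k(M_1,M_2)=2^{-J}\,(2-I/H),$$

which determines $I$. $\square$

### Expected edit distance of two models

For $A_k$, a pair of sequences that fit badly contributes nothing. For $E_\sigma$ it contributes its distance, so we need an optimal alignment for every combination of lengths.

Let $\ell(u,v)$ be the length of a longest common subsequence. Call an alignment *tight* if it has $\ell(u,v)$ matches and, in at least one of the sequences, no symbol faces a gap. An alignment with $c$ matches and $c'$ mismatches costs $|u|+|v|-\sigma c-(2-\sigma)(c+c')$. A tight alignment maximises both $c$ and $c+c'$. If one exists and $0<\sigma\le2$, then

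$$d_\sigma(u,v)=|u|+|v|-\sigma\,\ell(u,v)-(2-\sigma)\min(|u|,|v|).\tag{5}$$

We now define new sequences $u$ and $v$, using a third symbol $\diamond$. Let $x,y\in\{0,1\}^n$ and $z\in\{0,1\}^r$, with $n,a,r,b\ge1$, and put $m=a+r+b$. Let

$$X=U(y,x),\qquad Y=V_*^{\,a}\,V(z)\,V_*^{\,b}.$$

Because $x$ and $y$ are exchanged, slot $p+1$ now tests $x$ and slot $p-1$ tests $y$. Number the zeros of $Y$ from 1 to $19m$. Obtain $Y'$ by replacing the zeros numbered $19a-1$ and $19(a+r)+2$ with $\diamond$. Only the blocks $a$ and $a+r+1$ are changed. Set

$$u=\diamond\,X\,\diamond,\qquad v=1\,Y'\,1,\tag{6}$$

so that $|u|=20n+2$ and $|v|=40m+2$.

Let $\alpha'$ be the statement that $X$ is a subsequence of the part of $v$ before its second $\diamond$. Let $\beta'$ be the statement that $X$ is a subsequence of the part after its first $\diamond$.

**Lemma 3** *The statement $\alpha'$ holds if and only if $n<a+r$, or $n=a+r$ and $z=x_{a+1}\cdots x_n$. The statement $\beta'$ holds if and only if $n<r+b$, or $n=r+b$ and $z=y_1\cdots y_r$.*

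*Proof.* The part before the second $\diamond$ has $19(a+r)$ zeros and $a+r-1$ unchanged blocks. With (B1), this settles $n\ne a+r$. If $n=a+r$, zero $h$ of $X$ must go to zero $h$ when $h\le19a-2$, and to zero $h+1$ otherwise. The 1 of the $t$th $U$-block then falls in slot $p$ of block $t$ if $t\le a$, and in slot $p+1$ if $t>a$. Now apply (B1) and (B2).

The part after the first $\diamond$ has $19(r+b)$ zeros and $r+b-1$ unchanged blocks, which settles $n\ne r+b$. If $n=r+b$, zero $h$ of $X$ must go to zero $19a+h-1$ when $h\le19r+2$, and to zero $19a+h$ otherwise. The 1 of the $t$th $U$-block falls in slot $p-1$ of block $a+t$ if $t\le r$, and in slot $p$ if $t>r$. $\square$

The next lemma shows that the distance depends on $x$, $y$ and $z$ only through these two statements.

**Lemma 4** *The sequences (6) always have a tight alignment, and*

$$\ell(u,v)=\lambda(n,m)+[n\le r]+[\alpha'\text{ or }\beta'],$$

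*where $\lambda(n,m)=20n$ for $n<m$, and $\lambda(n,m)=19m-2+\min(n,21m+2)$ for $n\ge m$.*

*Proof.* **Case $n<m$.** We first show that $X\sqsubseteq Y'$. Send zero $h$ of $X$ to the zero numbered

$$\begin{cases}h&\text{if } h\le19a-2,\\ h+2&\text{if } 19a-1\le h\le19(a+r)-1,\\ h+3&\text{if } h\ge19(a+r).\end{cases}$$

This map is increasing, avoids the two replaced zeros, and has values at most $19n+3\le19m$. The 1 of the $t$th $U$-block falls in slot $p$ if $t\le a$, and in slot $p+2$ if $a<t\le a+r$. For larger $t$ it falls between consecutive zeros of $V_*^{\,b}$. By (B1) and (B3), a 1 is available in each case. So there are always at least $20n$ matches.

If $\alpha'$ or $\beta'$ holds, we can match $X$ together with one $\diamond$. If $n\le r$, then $\alpha'$ holds and $X\sqsubseteq V(z)$, so we can match all of $u$. In each of these embeddings the outer ones of $v$ are unused, since $X$ begins and ends with 0. An unmatched $\diamond$ of $u$ can therefore face the outer 1 on its side, and no symbol of $u$ faces a gap.

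Conversely, a common subsequence longer than $20n$ omits at most one symbol of $u$. If it contains both copies of $\diamond$, counting the zeros between them gives $19n-1\le19r+2$, so $n\le r$. Otherwise it is $X\diamond$ or $\diamond X$, and $\alpha'$ or $\beta'$ holds. The alignments above thus have the maximum number of matches.

**Case $n\ge m$.** Both brackets vanish, by Lemma 3. A common subsequence contains at most $\min(n,21m+2)$ ones. It also contains at most $19m-2$ other symbols. Indeed, $v$ has $19m-2$ zeros. Matching the first $\diamond$ of $u$ forfeits at least the first 17 of them, and matching the last $\diamond$ forfeits at least the last 17. Hence $\ell(u,v)\le\lambda(n,m)$.

To attain this bound, we cut $Y$ into pieces and align each piece $W$ with one $U$-block. We require that the 1 of the $U$-block and all zeros of $W$ are matched. We also require that only symbols of the longer of the two face gaps, with no gaps if the lengths are equal. This is possible, for every $U$-block, with three kinds of pieces.

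1. *$W$ is a whole $V$-block.* Use (B1).
2. *$W$ is the first or second half of a $V$-block.* Both sequences have length 20, and we align them without gaps. Position $p+1$ of $W$ holds a 1 by (B3), and all other symbols of the $U$-block are zeros.
3. *$W$ has length at most 10 and contains a 1.* Match the 1 of the $U$-block with the first 1 of $W$ if $p\le8$, and with the last 1 if $p\ge12$. Since $W$ does not contain 000, at most $p$ symbols of $W$ precede the chosen 1 and at most $19-p$ follow it. All of them can therefore face zeros of the $U$-block.

Suppose $m\le n\le2m$. Cut $Y$ into its blocks and halve $n-m$ of them. This gives $n$ pieces of kinds 1 and 2, and no symbol of $X$ faces a gap.

Suppose $2m<n\le21m$. Halve all blocks, and continue to cut one piece at a time. A half is cut in the middle, and a shorter piece with at least two ones is cut between two of its ones. Every piece keeps a 1, and the process can continue until there are $21m$ pieces. Stop at $n$ pieces. They are of kinds 2 and 3, so no symbol of $Y$ faces a gap.

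In both ranges, we align the pieces in order with the blocks of $X$, and let the two copies of $\diamond$ in $u$ face the outer ones of $v$.

Suppose finally that $n>21m$. Cut $Y$ into $21m$ pieces. Use one or both outer ones of $v$ as further pieces of kind 3, to obtain $\min(n,21m+2)$ pieces, and align them in order with that many blocks of $X$. An outer 1 not used in this way faces the $\diamond$ on its side. The remaining symbols of $u$ face gaps.

In every range, one of the two sequences has no symbol facing a gap. Passing from $Y$ to $Y'$ turns exactly two matches into mismatches. We are left with $19m-2$ matched zeros and $\min(n,21m+2)$ matched ones, as required. $\square$

**Theorem 3** *There is a fixed model $T$ over three symbols such that the following holds for every fixed rational $\sigma>0$. Given a model $M$ over the same symbols and a rational $\tau$, each of the comparisons $<,\le,=,\ge,>$ between $E_\sigma(M,T)$ and $\tau$ is undecidable. For some $M$, the value $E_\sigma(M,T)$ is transcendental.*

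*Proof.* Since $d_\sigma=d_2$ for $\sigma\ge2$, we may assume $\sigma\le2$. Let $T$ generate the sequence $v$ of (6), with $a,r,b$ independent and geometric and $z$ uniform in $\{0,1\}^r$. This is a hidden Markov model with a loop for each of the three parts of $Y$. For $w=(x,y)$, let $M_w$ generate $u$.

We first find the probability that $\alpha'$ and $\beta'$ both fail. By Lemma 3 this requires $r<n$. Put $d=n-r$. Given $r$ and $z$, the two failures are independent, with probabilities

$$1-2^{-d}-2^{-d}[z=x_{d+1}\cdots x_n]\qquad\text{and}\qquad1-2^{-d}-2^{-d}[z=y_1\cdots y_r].$$

Averaging their product over $z$ gives

$$(1-2^{-d})^2-2\,(1-2^{-d})\,2^{-n}+4^{-d}2^{-r}[d\in D(w)].$$

We multiply by $2^{-r}$, sum over $1\le r<n$, and subtract from 1. The result is

$$\Pr(\alpha'\text{ or }\beta')=(2n+1)\,2^{-n}-\bigl(2n+|D(w)|\bigr)\,4^{-n}.$$

Also $\Pr(n\le r)=2\cdot2^{-n}$, and $m$ has distribution $\binom{m-1}{2}2^{-m}$. By (5) and Lemma 4,

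$$E_\sigma(M_w,T)=g(n)-\sigma(2n+3)\,2^{-n}+2\sigma n\,4^{-n}+\sigma\,4^{-n}|D(w)|,\tag{7}$$

where

$$g(n)=\sum_{m\ge3}\binom{m-1}{2}2^{-m}\Bigl(20n+40m+4-\sigma\lambda(n,m)-(2-\sigma)\min(20n+2,\,40m+2)\Bigr).$$

It remains to see that $g$ is admissible. Clearly $g(n)=O(n)$. The range of $m$ splits at $(n-2)/21$, $n/2$ and $n$ into four intervals. On each of them, the summand is $2^{-m}$ times a polynomial in $n$ and $m$ with rational coefficients. In particular, $g(n)$ is rational.

Write $n=42q+\rho$ with $0\le\rho<42$ fixed. For large $q$, the finite endpoints of the intervals are affine functions of $q$ with integer coefficients. Summing over the intervals expresses $g(42q+\rho)$ as a fixed rational combination of terms $q^h2^{-h'q}$, with integers $h,h'\ge0$. Each of these 42 subsequences thus has a rational generating function, and so does $g$.

Hence (7) is of the form (1), with $\kappa=\sigma$ and $\theta=1$, and Proposition 2 applies. $\square$

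### Discussion

The results separate two ways of relaxing the co-emission probability. If column weights are multiplied along an alignment and then summed over all alignments, the recursion over pairs of states still applies, as Lyngsø et al. observed. A pair of sequences is then counted once for each of its alignments. For the subsequence relation this overcounting can be avoided, because the greedy embedding is canonical. Theorems 1 and 2 show that this ends at the first mismatch. Theorem 3 shows that scoring each pair by its best alignment is no remedy.

For general models, no algorithm can therefore return $A_k$ with $k\ge1$, or $E_\sigma$, in a form that permits comparison with rational numbers. The transcendental examples show, without any complexity assumption, that these values cannot in general be obtained as unique solutions of linear systems with rational coefficients, however large.

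Our theorems concern exact values, and do not obstruct additive approximation by truncation or sampling. We leave two cases open. The proof of Theorem 3 needs a third symbol, so it covers nucleotide and protein alphabets but not the binary one. The undecidability proofs also use cycles longer than self-loops, and we do not know whether exact comparison is decidable for left-right models.

### References

- Amarilli, A.; Monet, M.; Raphaël, P.; and Salvati, S. 2025. On the complexity of language membership for probabilistic words. arXiv:2510.08127.
- Backurs, A., and Indyk, P. 2015. Edit distance cannot be computed in strongly subquadratic time (unless SETH is false). In *Proceedings of the 47th ACM Symposium on Theory of Computing (STOC)*, 51–58.
- Bringmann, K., and Künnemann, M. 2015. Quadratic conditional lower bounds for string problems and dynamic time warping. In *Proceedings of the 56th IEEE Symposium on Foundations of Computer Science (FOCS)*, 79–97.
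- Calvo-Zaragoza, J.; de la Higuera, C.; and Oncina, J. 2016. Computing the expected edit distance from a string to a PFA. In *Implementation and Application of Automata (CIAA)*, LNCS 9705, 39–50.
- Cortes, C.; Mohri, M.; and Rastogi, A. 2007. $L_p$ distance and equivalence of probabilistic automata. *International Journal of Foundations of Computer Science* 18(4):761–779.
- Endrullis, J.; Shallit, J.; and Smith, T. 2017. Undecidability and finite automata. In *Developments in Language Theory (DLT)*. arXiv:1702.01394.
- Kiefer, S. 2018. On computing the total variation distance of hidden Markov models. In *Proceedings of the 45th International Colloquium on Automata, Languages, and Programming (ICALP)*. arXiv:1804.06170.
- Krogh, A.; Brown, M.; Mian, I. S.; Sjölander, K.; and Haussler, D. 1994. Hidden Markov models in computational biology: Applications to protein modeling. *Journal of Molecular Biology* 235:1501–1531.
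- Lyngsø, R. B., and Pedersen, C. N. S. 2002. The consensus string problem and the complexity of comparing hidden Markov models. *Journal of Computer and System Sciences* 65(3):545–569.
- Lyngsø, R. B.; Pedersen, C. N. S.; and Nielsen, H. 1999. Metrics and similarity measures for hidden Markov models. In *Proceedings of the 7th International Conference on Intelligent Systems for Molecular Biology (ISMB)*, 178–186.
- Mohri, M. 2003. Edit-distance of weighted automata: General definitions and algorithms. *International Journal of Foundations of Computer Science* 14(6):957–982.
- Tamassia, R., and Tollis, I. G. 1986. A unified approach to visibility representations of planar graphs. *Discrete & Computational Geometry* 1:321–341.
- Vadhan, S. P. 2001. The complexity of counting in sparse, regular, and planar graphs. *SIAM Journal on Computing* 31(2):398–427.
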